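\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\done}{$\quad\blacktriangle$}

\begin{document}

\begin{center}
{\large\bf COMPARISON OF GAUSSIAN QUADRATIC FORMS\\
BY THEIR CHERNOFF EXPONENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
A two-sided bound is proved for the ratio of the distribution functions of two positive definite Gaussian quadratic forms. It strictly improves the estimate behind Burnashev's comparison theorems. For the order of the two functions at any given point, we obtain a sufficient and a necessary condition that differ by a dimension-free margin. If the differences of the ordered weights change sign once and the signed Chernoff exponents cross, all crossings of the distribution functions are located in an interval with best possible constants.
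\end{quotation}

\vskip 0.5cm

A vector $\ba=(a_1,\ldots,a_n)$ with positive components defines the form $Q_{\ba}=\sum_i a_i\xi_i^2$ in independent standard normal variables $\xi_i$. Its distribution function is
$$
\beta(x,\ba)=\mathbf P(Q_{\ba}<x),\qquad x>0 .
$$
Given two such vectors, we study the set of $x$ on which
\begin{equation}\label{main}
\beta(x,\ba)\le\beta(x,\bb).
\end{equation}

All weight vectors below have positive components, and $|\ba|=\sum_i a_i$. The order $\ba\le\bb$, the minimum $\ba\wedge\bb$ and the maximum $\ba\vee\bb$ are componentwise. A vector with nonincreasing components is called {\it monotone}.

\medskip
{\bf 1. Known comparison theorems}.
Write $\bb\preceq\ba$ if, after both vectors are made monotone, $b_1\cdots b_k\le a_1\cdots a_k$ for every $k$. In this case \eqref{main} is true for all $x$ \cite{BDHP,Yu11}. Under the same condition with sums in place of products, Bakirov \cite{Bak} proved \eqref{main} for $x\ge2|\bb|$. If $\bb$ majorizes $\ba$, then \eqref{main} holds for $x<(n+2)\min_i b_i$ \cite{BDHP}. Each of these three conditions forces $|\ba|\ge|\bb|$. Majorized pairs are studied further in \cite{DP,SB,RS,Hal}. Even for them the distribution functions may cross three times \cite{Yu17}.

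Burnashev \cite{Bur}, motivated by signal detection, found conditions that allow $|\ba|<|\bb|$. Put
$$
D(\ba,\bb)=\prod_{i=1}^n\Big(\frac{a_i}{b_i}\Big)^{1/2},\qquad
d(\ba,\bb)=\max_i\Big(\frac1{b_i}-\frac1{a_i}\Big).
$$
The proof of \cite[Proposition 1]{Bur} shows that, for $d(\ba,\bb)>0$,
\begin{equation}\label{bur}
2\ln\frac{\beta(x,\bb)}{\beta(x,\ba)}\ge 2\ln D(\ba,\bb)-x\,d(\ba,\bb).
\end{equation}
Theorems 1 and 2 of \cite{Bur} come from applying \eqref{bur} to modified vectors $\ba'\preceq\ba$ and $\bb'\succeq\bb$. Outside the case $\bb\preceq\ba$, their ranges therefore do not extend beyond
\begin{equation}\label{X0}
X_0(\ba,\bb)=\sup\left\{\frac{2\ln D(\ba',\bb')}{d(\ba',\bb')}:\
\ba'\preceq\ba,\ \bb'\succeq\bb,\ D(\ba',\bb')>1\right\}.
\end{equation}
Always $X_0\le|\ba|$, because $\ln(a_i'/b_i')\le a_i'\,d(\ba',\bb')$ and $|\ba'|\le|\ba|$.

{\it Remark} 1. We understand \cite[Theorem 1]{Bur} in the form given by its proof, with the indices $k_1,k_2$ produced by the procedure described there. The first closed formula offered for $k_1$ does not always give this index. It leads to \cite[Corollary 1]{Bur}, which fails for $\ba=(4,1,1)$, $\bb=(4,4,1/4)$: the hypotheses hold, but $|\ba|<|\bb|$, so \eqref{main} cannot be true for all $x$.

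The two probabilities can also be estimated separately, either asymptotically \cite{Lif} or up to constant factors in the exponent \cite{Mou}. The errors of such estimates do not shrink as $\bb$ approaches $\ba$, so they do not decide \eqref{main} for nearby vectors.

We prove three results. Theorem 1 replaces \eqref{bur} by a stronger bound and adds an opposite one. Theorem 2 decides \eqref{main} for arbitrary $\ba,\bb,x$, except when an explicit function of the two Chernoff exponents is within $2\delta$ of zero, where $\delta$ is the oscillation of $\ln(a_i/b_i)$. Theorem 3 gives whole intervals of $x$. For instance, let $\ba,\bb$ be monotone, $D(\ba,\bb)>1$ and $|\ba|\le|\bb|$, and let $a_i-b_i$ change sign once, from minus to plus. Then the Chernoff exponents agree at some $y\le|\ba|$, and \eqref{main} holds for $x\le y-2b_1$ and fails for $x\ge y+4b_1$. Section 5 shows that the new range can exceed $X_0$ by an arbitrarily large factor.

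\medskip
{\bf 2. The first result}.
Let $p$ and $F$ be the density and the distribution function of $Q_{\bc}$. Polar coordinates show that $p(x)=x^{n/2-1}G(x,\bc)$, where $G$ is positive and analytic for real $x$ and positive $c_i$. Let $p_i,F_i$ correspond to the longer vector $(\bc,c_i,c_i)$, and $p_{ij}$ to $(\bc,c_i,c_i,c_j,c_j)$. A prime on a density denotes the derivative in $x$.

Appending two components equal to $s$ convolves the density with the exponential density $e^{-x/(2s)}/(2s)$, $x>0$. The operator $1+2s\,d/dx$ undoes this convolution. This fact and the Laplace transform $\prod_i(1+2\lambda c_i)^{-1/2}$ of $p$ give
\begin{equation}\label{id}
F=F_i+2c_ip_i,\quad p=p_i+2c_ip_i',\quad
\frac{\partial F}{\partial c_i}=-p_i,\quad xp=\sum_{i=1}^n c_ip_i .
\end{equation}
For $u>-1/\max_i c_i$ define the tilted vector $\bc^{(u)}$ by
$$
c_i^{(u)}=\frac{c_i}{1+uc_i}.
$$
The density of $Q_{\bc^{(u)}}$ is proportional to $e^{-ux/2}p(x)$.

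The method of differentiating in the weights and reading the sign from the position of a mode is taken from \cite{Bak,SB,RS}. We apply it after tilting. We use the known fact that the density of every $Q_{\bc}$ is unimodal (\cite[Theorem 4]{SB}, a special case of \cite{Yam}). Bounds for the modes of such laws go back to \cite{SY}, and a lower bound of the following type is conjectured in \cite[Conjecture 1]{Hal}. We prove the version that we need.

\smallskip
L e m m a \,1. {\it Let $\bw$ have at least three components, two of which are equal. Then there is $M(\bw)>0$ such that the derivative of the density of $Q_{\bw}$ at $x>0$ has the sign of $M(\bw)-x$, and}
\begin{equation}\label{mode}
|\bw|-2\max_j w_j\le M(\bw)<|\bw| .
\end{equation}
{\it If $\bw$ is a fixed vector followed by $m$ components equal to a fixed $\eta>0$, then}
\begin{equation}\label{modelim}
\limsup_{m\to\infty}\,\big(|\bw|-M(\bw)\big)\le2\eta .
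\end{equation}

P r o o f. Let $p$ be the density of $Q_{\bw}$. Removing two equal components $s$ gives the density $q=p+2sp'$. It is unimodal, analytic on $(0,\infty)$ and nonconstant. Hence it strictly increases up to some point, possibly $0$, and strictly decreases afterwards. The function $2se^{x/(2s)}p'(x)$ has derivative $e^{x/(2s)}q'(x)$, so it has the same monotonicity. It is positive near $0$, since there are at least three components. It takes negative values, since $p$ is integrable. Thus it has a single zero $M=M(\bw)$, where its sign changes from plus to minus.

Put
$$
\pi_j=\frac{p(M)-p_j(M)}{2p(M)}=\frac{w_jp_j'(M)}{p(M)} .
$$
These numbers are positive, because $p_j(M)$ is an average of values of $p$ to the left of $M$. The last identity in \eqref{id} and its derivative, taken at $x=M$, give
$$
|\bw|-M=2\sum_j w_j\pi_j,\qquad \sum_j\pi_j=1 .
$$
This proves \eqref{mode}.

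In the setting of \eqref{modelim}, Fourier inversion gives
$$
\sup|p_j'|\le\frac1{2\pi}\int_{-\infty}^{\infty}|t|(1+4\eta^2t^2)^{-m/4}dt=O(1/m).
$$
The variance of $Q_{\bw}$ is $O(m)$, so $1/p(M)=O(\sqrt m)$ by Chebyshev's inequality. Hence $\pi_j\to0$ for each of the fixed components. The other components contribute at most $2\eta$ to $|\bw|-M$. \done

\smallskip
For $k\ge0$ put
\begin{equation}\label{Jk}
J_k(x,\bc)=\sup_{u>0}\Big\{\sum_{i=1}^n\ln(1+uc_i)+k\ln u-ux\Big\}.
\end{equation}
Thus $e^{-J_0/2}$ is the Chernoff bound for $\beta(x,\bc)$. The supremum is attained at the unique positive root $u_k=u_k(x,\bc)$ of
\begin{equation}\label{uk}
|\bc^{(u)}|+k/u=x .
\end{equation}
The only exception is $k=0$, $x\ge|\bc|$, where $J_0=0$ and we set $u_0=0$. Since the maximizer is unique and continuous in $\bc$,
\begin{equation}\label{dJ}
c_i\frac{\partial J_k}{\partial c_i}=\frac{u_kc_i}{1+u_kc_i}\in[0,1).
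\end{equation}

P r o p o s i t i o n \,1. {\it If $\bc\le\ba$, then for every $x>0$}
\begin{equation}\label{prop}
J_0(x,\ba)-J_0(x,\bc)\le2\ln\frac{\beta(x,\bc)}{\beta(x,\ba)}\le J_4(x,\ba)-J_4(x,\bc).
\end{equation}
{\it In a statement valid for all $n$, the index $0$ cannot be increased and the index $4$ cannot be decreased.}

P r o o f. At an arbitrary point $\bc$ put $g_i=-2c_i\,\partial\ln F/\partial c_i=2c_ip_i/F$. By \eqref{id}, for $u>0$,
\begin{equation}\label{gi}
g_i-\frac{uc_i}{1+uc_i}=\frac{c_i\,(2p_i-uF_i)}{(1+uc_i)F}.
\end{equation}
The right-hand side has the sign of the derivative of
$$
e^{-ux/2}F_i(x)=\int_0^x e^{-uz/2}p_i(z)\,e^{-u(x-z)/2}dz .
$$
This function is proportional to the density of $Q_{\bw}$, where
$$
\bw=\big(\bc^{(u)},c_i^{(u)},c_i^{(u)},1/u,1/u\big).
$$
So \eqref{gi} has the sign of $M(\bw)-x$. The largest component of $\bw$ is $1/u$, and \eqref{mode} gives
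$$
|\bc^{(u)}|<M(\bw)<|\bc^{(u)}|+4/u .
$$
By \eqref{uk}, the expression \eqref{gi} is negative for $u=u_4$ and positive for $u=u_0$. The latter is obvious when $u_0=0$. Therefore
$$
c_i\,\partial J_0/\partial c_i<g_i<c_i\,\partial J_4/\partial c_i ,
$$
and integration along the segment from $\bc$ to $\ba$ proves \eqref{prop}.

Let $k>0$, $n=1$, $c<a$ and $x\to\infty$. Then $u_k\sim k/x$, so $J_k(x,a)-J_k(x,c)\sim k(a-c)/x$. The middle term of \eqref{prop} is exponentially small. Hence $0$ cannot be replaced by $k$.

Let $0\le k<4$. Choose $\gamma,\eta\in(0,1)$ with $2\gamma+2-2\eta>k$. Take $\bc$ with $\bc^{(1)}=(\gamma,\eta,\ldots,\eta)$, and take $x=|\bc^{(1)}|+k$, so that $u_k=1$. For $i=1$, $u=1$ and large $n$, \eqref{modelim} gives $M(\bw)>x$. Hence $g_1>c_1\,\partial J_k/\partial c_1$, and the upper bound with $J_k$ fails for a small increase of $c_1$. \done

\smallskip
For arbitrary $\ba,\bb$ define
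\begin{equation}\label{L}
L(x,\ba,\bb)=J_0(x,\ba)-J_0(x,\ba\wedge\bb)-J_4(x,\bb)+J_4(x,\ba\wedge\bb).
\end{equation}

T h e o r e m \,1. {\it Let $\ba,\bb\in(0,\infty)^n$ and $x>0$.}

1) {\it We have}
\begin{equation}\label{th1}
L(x,\ba,\bb)\le2\ln\frac{\beta(x,\bb)}{\beta(x,\ba)}\le-L(x,\bb,\ba).
\end{equation}
{\it In particular, \eqref{main} holds if $L(x,\ba,\bb)\ge0$, and fails if $L(x,\bb,\ba)>0$.}

2) {\it If $\bb\le\ba$, then $L(x,\ba,\bb)\ge0$. If $\bb\not\le\ba$ and $d(\ba,\bb)>0$, then}
\begin{equation}\label{dom}
L(x,\ba,\bb)>2\ln D(\ba,\bb)-x\,d(\ba,\bb).
\end{equation}

3) {\it If $x<|\ba\wedge\bb|$, then}
\begin{equation}\label{err}
0\le J_0(x,\ba)-J_0(x,\bb)-L(x,\ba,\bb)\le
4\ln\left(1+\frac{\max\{d(\bb,\ba),0\}}{u_0(x,\ba\wedge\bb)}\right).
\end{equation}

P r o o f. We omit the argument $x$ and put $\bc=\ba\wedge\bb$.

1) Subtract the upper bound \eqref{prop} for the pair $\bc\le\bb$ from the lower bound for the pair $\bc\le\ba$. This gives the left inequality. Interchanging $\ba$ and $\bb$ gives the right one.

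2) If $\bb\le\ba$, then $L=J_0(\ba)-J_0(\bb)\ge0$. For the second claim put $t=d(\ba,\bb)$. By the definition of $d$ we have $\ba^{(t)}\le\bb$, and hence $\ba^{(t)}\le\bc$. Since $u_4>u_0$, formula \eqref{dJ} shows that $\Delta=J_4-J_0$ increases in each component. Thus
$$
L=J_0(\ba)-J_4(\bb)+\Delta(\bc)\ge
\big[J_0(\ba)-J_0(\ba^{(t)})\big]-\big[J_4(\bb)-J_4(\ba^{(t)})\big].
$$
The identity $1+(t+v)a_i=(1+ta_i)(1+va_i^{(t)})$, used in \eqref{Jk}, shows that the first bracket is at least $\sum_i\ln(1+ta_i)-tx$. We have $\ba^{(t)}\ne\bb$, because $\bb\not\le\ba$. So, by \eqref{dJ}, the second bracket is strictly less than $\sum_i\ln(b_i/a_i^{(t)})$. Subtraction gives \eqref{dom}.

3) Here $u_0(\bb)\ge u_0(\bc)>0$ and $\partial J_k/\partial k=\ln u_k$. So the middle term of \eqref{err} equals
$$
\Delta(\bb)-\Delta(\bc)=\int_0^4\ln\frac{u_k(\bb)}{u_k(\bc)}\,dk\ge0 .
$$
With $s=\max\{d(\bb,\ba),0\}$ we have $1/b_i+s\ge1/c_i$. Therefore the left-hand side of \eqref{uk} for $\bb$, taken at $u=u_k(\bc)+s$, is at most $x$. Hence $u_k(\bb)\le u_k(\bc)+s$. It remains to use $u_k(\bc)\ge u_0(\bc)$. \done

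{\it Remark} 2. By part 2, the condition $L(x,\ba',\bb')\ge0$ holds on an interval strictly longer than $x\le2\ln D(\ba',\bb')/d(\ba',\bb')$, for every pair in \eqref{X0}. Applied to the same modified vectors, Theorem 1 therefore contains both theorems of \cite{Bur}. The error bound \eqref{err} has no factor depending on $n$, and it tends to zero as $\bb\to\ba$ or as $x\to0$.

\medskip
{\bf 3. Strengthening 1}.
Theorem 1 is suited to the lower tail. To cover all $x$, let $u=u(x,\bc)$ be the root of $|\bc^{(u)}|=x$ in $(-1/\max_i c_i,\infty)$, and put
$$
R(x,\bc)=\sum_{i=1}^n\ln(1+uc_i)-ux=\sum_{i=1}^n\psi(uc_i),\qquad
\psi(t)=\ln(1+t)-\frac t{1+t}.
$$
This $u$ maximizes the middle expression, and $R=J_0$ for $x\le|\bc|$. The function $\psi$ vanishes at $0$ and increases with $|t|$ on either side. Define the signed exponent
$$
r(x,\bc)=\operatorname{sgn}(x-|\bc|)\sqrt{R(x,\bc)} .
$$
The numbers $r$ and $u$ have opposite signs, and
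\begin{equation}\label{dR}
\frac{\partial R}{\partial x}=-u,\qquad
c_i\frac{\partial R}{\partial c_i}=uc_i^{(u)} .
\end{equation}
So the continuous function $r$ strictly decreases in each $c_i$. It strictly increases in $x$, from $-\infty$ to $\infty$.

Reordering the weights does not change $\beta$, so let $\ba,\bb$ be monotone. Put
$$
\delta=\max_i\ln\frac{a_i}{b_i}-\min_i\ln\frac{a_i}{b_i},\qquad
e_i=\min\Big\{\frac{a_i}{a_1},\frac{b_i}{b_1}\Big\}.
$$
For real $\rho$ let $Y=Y(\rho)$ be the root of $r(Y,\be)=\rho$, and put
$$
T(\rho)=Y(\rho)-\rho^2 .
$$
Since $e_1=1$, the number $v=u(Y,\be)$ exceeds $-1$. By \eqref{dR},
\begin{equation}\label{dT}
d(\rho^2)=-v\,dY,\qquad dT=(1+v)\,dY .
\end{equation}
Thus $T$ is strictly increasing, and
$$
H(x)=T(r(x,\bb))-T(r(x,\ba))
$$
has the sign of $r(x,\bb)-r(x,\ba)$.

\smallskip
T h e o r e m \,2. {\it Let $\ba,\bb\in(0,\infty)^n$ be monotone. If $\beta(x,\ba)=\beta(y,\bb)$ with $x,y>0$, then}
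\begin{equation}\label{lip}
|T(r(x,\ba))-T(r(y,\bb))|\le2\delta .
\end{equation}
{\it Consequently, for every $x>0$, the condition $H(x)\ge2\delta$ is sufficient for \eqref{main}, and the condition $H(x)\ge-2\delta$ is necessary.}

P r o o f. Put $\varepsilon_i=\ln(a_i/b_i)$ and $c_i(t)=b_ie^{t\varepsilon_i}$, $0\le t\le1$. The vector $\bc=\bc(t)$ is monotone, and $c_i/c_1\ge e_i$. Define $z=z(t)$ by $\beta(z,\bc)=\beta(y,\bb)$, so that $z(0)=y$ and $z(1)=x$. By \eqref{id},
$$
\frac{dz}{dt}=\sum_i\varepsilon_i\mu_i,\qquad
\mu_i=\frac{c_ip_i(z)}{p(z)},\qquad \sum_i\mu_i=z .
$$
Let $u=u(z,\bc)$ and $\rho=r(z,\bc)$. Then \eqref{dR} gives
\begin{equation}\label{drho}
\frac{d(\rho^2)}{dt}=u\sum_i\varepsilon_i\big(c_i^{(u)}-\mu_i\big).
\end{equation}

To bound this sum, let $s>u$ be the root of $|\bc^{(s)}|+2c_1^{(s)}=z$. By \eqref{id},
$$
\mu_i-c_i^{(s)}=\frac{c_i^2\,\big(sp_i(z)-2p_i'(z)\big)}{(1+sc_i)\,p(z)} .
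$$
This has the sign of $z-M(\bw)$ for $\bw=(\bc^{(s)},c_i^{(s)},c_i^{(s)})$. It is positive, since $M(\bw)<|\bw|\le z$. So the vectors with components $\mu_i-c_i^{(s)}$ and $c_i^{(u)}-c_i^{(s)}$ are both positive, and both have sum $2c_1^{(s)}$. Their scalar products with $(\varepsilon_i)$ therefore differ by at most $2\delta c_1^{(s)}\le2\delta c_1^{(u)}$. With $\theta=uc_1$, formula \eqref{drho} yields
$$
\left|\frac{d(\rho^2)}{dt}\right|\le\frac{2\delta|\theta|}{1+\theta}.
$$

Let $v=u(Y(\rho),\be)$. The numbers $v$ and $\theta$ have the same sign, and
$$
\sum_i\psi(ve_i)=\rho^2=\sum_i\psi(\theta c_i/c_1)\ge\sum_i\psi(\theta e_i).
$$
Hence $|\theta|\le|v|$, and so $|\theta|/(1+\theta)\le|v|/(1+v)$. By \eqref{dT}, $|dT(\rho)/dt|\le2\delta$ wherever $\rho\ne0$. If $\rho(t)$ has no zeros, integration over $[0,1]$ gives \eqref{lip}. Otherwise integrate up to its first zero and from its last zero; at both points $T(\rho)=T(0)$.

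Finally, given $x$, choose $x'$ with $\beta(x',\ba)=\beta(x,\bb)$. Inequality \eqref{main} means that $x'\ge x$, that is, $T(r(x',\ba))-T(r(x,\ba))\ge0$. By \eqref{lip}, this difference is within $2\delta$ of $H(x)$. \done

\smallskip
Below the means the function $T$ can be eliminated.

C o r o l l a r y \,1. {\it Let $\ba,\bb$ be monotone, $x\le\min\{|\ba|,|\bb|\}$ and $\nu=\sum_ie_i^2$. Each of the following conditions implies \eqref{main}:}
$$
J_0(x,\ba)-J_0(x,\bb)\ge2\delta,\qquad
\sqrt{J_0(x,\ba)}-\sqrt{J_0(x,\bb)}\ge\delta\sqrt{2/\nu}.
$$

P r o o f. Here $r=-\sqrt{J_0}$ for both vectors. For $\rho<0$ we have $v>0$, and \eqref{dT} gives $T'(\rho)=2|\rho|(1+v)/v\ge2|\rho|$. Also $\psi(t)\ge t^2/(2(1+t)^2)$ for $t\ge0$. Hence $\rho^2\ge\nu v^2/(2(1+v)^2)$, and $T'(\rho)\ge\sqrt{2\nu}$. Integrating these two bounds shows that each condition gives $H(x)\ge2\delta$. \done

\medskip
{\bf 4. Strengthening 2}.
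We now obtain \eqref{main} on a whole interval from conditions at a single point $y$. For monotone $\ba,\bb$ consider the vectors
$$
\bh^l=(b_1,\ldots,b_l,a_{l+1},\ldots,a_n),\qquad l=0,\ldots,n .
$$
Given $y>0$, put $\rho=\max\{r(y,\ba),r(y,\bb)\}$ and
$$
\mathcal C=\{\bc:\ \ba\wedge\bb\le\bc\le\ba\vee\bb,\ r(y,\bc)=\rho\},\qquad
\tau=\max_{\bc\in\mathcal C}\,\max_i\frac{c_i}{1+u(y,\bc)c_i}.
$$
Always $\tau\le y$. With $C=\max\{a_1,b_1\}$ we also have
\begin{equation}\label{tau}
\begin{gathered}
\tau\le C\quad\text{if }y\le\min\{|\ba|,|\bb|\},\\
\tau\le\frac C{1+Cu(y,\ba\wedge\bb)}\quad\text{if the denominator is positive.}
\end{gathered}
\end{equation}
In the first case $\rho\le0$, so $u(y,\bc)\ge0$ on $\mathcal C$. The second bound holds because $u(y,\bc)$ increases in $\bc$.

\smallskip
T h e o r e m \,3. {\it Let $\ba\ne\bb$ be monotone vectors in $(0,\infty)^n$, and let $y>0$.}

1) {\it If $r(y,\bh^l)\le r(y,\bb)$ for all $l$, then $\beta(x,\ba)<\beta(x,\bb)$ for $0<x\le y-2\tau$.}

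2) {\it If $r(y,\bh^l)\le r(y,\ba)$ for all $l$, then $\beta(x,\ba)>\beta(x,\bb)$ for $x\ge y+4\tau$.}

P r o o f. By a {\it move} we mean a continuous decrease of $c_i$ and increase of $c_j$ within $\mathcal C$, the other components being fixed. With $u=u(y,\bc)$, a move follows the smooth curve
$$
\frac{dc_i}{dc_j}=-\frac{1+uc_i}{1+uc_j}.
$$
For $\rho\ne0$ this is a consequence of \eqref{dR}. For $\rho=0$ it holds because $|\bc|=y$ and $u=0$. Using \eqref{id} and the identities $p_i=p_{ij}+2c_jp_{ij}'$, $p_j=p_{ij}+2c_ip_{ij}'$, we get along the move
\begin{equation}\label{move}
\frac{d\beta(x,\bc)}{dc_j}
=\frac{(1+uc_i)p_i-(1+uc_j)p_j}{1+uc_j}
=\frac{(c_j-c_i)(2p_{ij}'-up_{ij})}{1+uc_j}.
\end{equation}
The factor $2p_{ij}'-up_{ij}$ has the sign of $M(\bw)-x$, where
$$
\bw=\big(\bc^{(u)},c_i^{(u)},c_i^{(u)},c_j^{(u)},c_j^{(u)}\big).
$$
Since $|\bc^{(u)}|=y$, Lemma 1 gives
\begin{equation}\label{window}
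y-2\tau<y+2c_i^{(u)}+2c_j^{(u)}-2\max_l c_l^{(u)}\le M(\bw)<y+4\tau .
\end{equation}
Thus a move strictly decreases $\beta(x,\bc)$ in two cases: when $c_i>c_j$ and $x\le y-2\tau$, and when $c_i<c_j$ and $x\ge y+4\tau$.

1) Here $\rho=r(y,\bb)$, because $\bh^0=\ba$. Start from $\bc=\bb$. At each step let $i$ be the largest index with $c_i>a_i$. We keep the property $c_l=b_l$ for $l<i$. There is $j>i$ with $c_j<a_j$. Otherwise we would have $\bc\ge\bh^{i-1}$ and $\bc\ne\bh^{i-1}$, whence $\rho=r(y,\bc)<r(y,\bh^{i-1})\le\rho$.

Move until $c_i=a_i$ or $c_j=a_j$. Inside this move $c_i>a_i\ge a_j>c_j$, so $\beta(x,\bc)$ strictly decreases. The index $i$ does not increase from step to step, so the stated property is preserved. Each step makes at least one more component equal to that of $\ba$. Hence the process stops, and then $\bc\le\ba$. Thus $\beta(x,\ba)\le\beta(x,\bc)\le\beta(x,\bb)$. Since $\ba\ne\bb$, one of these inequalities is strict.

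2) Here $\rho=r(y,\ba)$. Start from $\bc=\ba$, and let $i$ be the smallest index with $c_i>b_i$, keeping $c_l=a_l$ for $l>i$. There is $j<i$ with $c_j<b_j$. Otherwise $\bc\ge\bh^i$ and $\bc\ne\bh^i$, which gives the same contradiction. Move until $c_i=b_i$ or $c_j=b_j$. Inside this move $c_i<a_i\le a_j<c_j$, so $\beta(x,\bc)$ strictly decreases. The process stops with $\bc\le\bb$, and as before $\beta(x,\bb)<\beta(x,\ba)$. \done

{\it Remark} 3. For $\rho=0$ the hypotheses of Theorem 3 compare partial sums, and the moves are the usual transfers of majorization used in \cite{BDHP,Bak,RS}. Allowing $\rho\ne0$ makes it possible to locate crossings for unequal means.

\smallskip
C o r o l l a r y \,2. {\it Let $\ba\ne\bb$ be monotone. Suppose that, for some $1\le k<n$, we have $a_i\le b_i$ for $i\le k$ and $a_i\ge b_i$ for $i>k$. If $r(y,\ba)=r(y,\bb)$, then}
\begin{equation}\label{cross}
\begin{gathered}
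\beta(x,\ba)<\beta(x,\bb),\qquad 0<x\le y-2\tau,\\
\beta(x,\ba)>\beta(x,\bb),\qquad x\ge y+4\tau .
\end{gathered}
\end{equation}
{\it Moreover:}

1) {\it Such a $y$ exists if $D(\ba,\bb)>1$ and either $a_1<b_1$ or $|\ba|\le|\bb|$. In the latter case one can take $y\le|\ba|$, and then $\tau\le b_1$.}

2) {\it If $k=1$, the first inequality holds for all $0<x\le y$.}

3) {\it In a statement valid for all $n$ and $k$, neither of the constants $2$ and $4$ can be decreased.}

P r o o f. We have $\bh^l\ge\ba$ for $l\le k$, and $\bh^l\ge\bb$ for $l\ge k$. So both hypotheses of Theorem 3 hold, and \eqref{cross} follows.

1) As $y\to0$, the root $u=u(y,\bb)$ tends to infinity, and
$$
R(y,\ba)-R(y,\bb)\ge\sum_i\ln\frac{1+ua_i}{1+ub_i}\to2\ln D(\ba,\bb)>0 .
$$
Hence $r(y,\ba)<r(y,\bb)$ for small $y$. If $|\ba|\le|\bb|$, then $r(y,\ba)=0\ge r(y,\bb)$ at $y=|\ba|$. If $a_1<b_1$, then $r(y,\ba)>r(y,\bb)$ for large $y$, since $R(y,\bc)\sim y/\max_i c_i$. Now use continuity and \eqref{tau}.

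2) In part 1 of the proof of Theorem 3, only $i=1$ can occur, and $c_1$ is the largest component of $\bc$. So \eqref{window} gives $M(\bw)>y$.

3) Let $\bb$ be obtained from $\ba$ by replacing two equal components $s,s$ with $s+\varepsilon,s-\varepsilon$. Then we can take $y=|\ba|$, and $\tau=b_1$. Put $\bw=(\ba,s,s,s,s)$ and fix $x\ne M(\bw)$. By \eqref{move} and continuity, $\beta(x,\bb)-\beta(x,\ba)$ has the sign of $M(\bw)-x$ for small $\varepsilon>0$.

Take $\ba=(1,1,\eta,\ldots,\eta)$ and $s=1$. For large $n$, \eqref{modelim} gives $M(\bw)>y+4-3\eta$. Since $\eta$ and $\varepsilon$ can be arbitrarily small, $4$ cannot be decreased.

Take $\ba=(1,1,1,1,1,\eta,\eta)$ and $s=\eta\to0$. Then $\tau=1$ and $y\to5$. The $\chi^2_5$ density has a bounded continuous derivative, which is negative for $x>3$. Hence every fixed $x>3$ exceeds $M(\bw)$ for small $\eta$, and $2$ cannot be decreased. \done

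\medskip
{\bf 5. Examples}.
1. Let $n=2m\ge4$, fix $0<\gamma<1/2$, and let $\varepsilon>0$ be small. Let all $a_i$ equal $A=e^{\gamma\varepsilon^2}$. Let $\bb$ have $m$ components $e^{\varepsilon}$ followed by $m$ components $e^{-\varepsilon}$. Then $|\ba|<|\bb|$, so none of the three conditions at the start of Section 1 applies.

We first bound $X_0$. Take any pair $\ba',\bb'$ from \eqref{X0}, and put $t=d(\ba',\bb')$. Then $a_i'\le A$ and $2\ln D(\ba',\bb')\le n\gamma\varepsilon^2$. Over the $m$ largest components of $\bb'$, the terms $\ln(a_i'/b_i')$ add up to at most $m(\gamma\varepsilon^2-\varepsilon)$. Each of the other $m$ terms is at most $tA$. The total is positive, so $tA>\varepsilon-\gamma\varepsilon^2$. Therefore
$$
X_0(\ba,\bb)\le\frac{n\gamma\varepsilon A}{1-\gamma\varepsilon}
=n\gamma\varepsilon\,(1+O(\varepsilon)).
$$

Next, uniformly for $z$ in compact subsets of $(0,1)$,
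$$
\begin{aligned}
R(nz,\ba)/n&=z-1-\ln z+\gamma(1-z)\varepsilon^2+O(\varepsilon^4),\\
R(nz,\bb)/n&=\max_{u>0}\big\{\tfrac12\ln(1+2u\cosh\varepsilon+u^2)-uz\big\}\\
&=z-1-\ln z+\tfrac12z(1-z)\varepsilon^2+O(\varepsilon^4).
\end{aligned}
$$
So the signed exponents agree at some $y=n(2\gamma+O(\varepsilon^2))$. The second bound in \eqref{tau} gives $\tau\le2\gamma+O(\varepsilon)$. By Corollary 2, inequality \eqref{main}
$$
\text{holds for }x\le2\gamma(n-2)(1-K\varepsilon),\qquad
\text{fails for }x\ge2\gamma(n+4)(1+K\varepsilon),
$$
where $K$ depends only on $\gamma$. The new range exceeds $X_0$ by a factor of at least $(1-O(\varepsilon))/\varepsilon$.

2. Let $\ba=(1,\ldots,1)$, $b_1>1>b_2\ge\ldots\ge b_n$ and $b_1b_2<1$, as in \cite[Example 2]{Bur}. Here $X_0\le n$. Corollary 2 with $k=1$ gives \eqref{main} up to any root $y$ of $r(y,\ba)=r(y,\bb)$. Let $b_1\downarrow1$ with the other components fixed. For each fixed $z$ we eventually have $r(z,\ba)<r(z,\bb)$, and then there is a root $y>z$. So the new range grows without bound.

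3. Fix monotone $\ba,\bb$ and repeat each of their components $N$ times. This leaves $\delta$ unchanged, and the new function $H$ takes the value $NH(z)$ at $x=Nz$. By Theorem 2, inequality \eqref{main} for the repeated vectors holds at $x=Nz$ if $H(z)\ge2\delta/N$, and fails if $H(z)<-2\delta/N$. Thus every $z$ with $r(z,\ba)\ne r(z,\bb)$ is decided once $N>2\delta/|H(z)|$, whatever the signs of $a_i-b_i$. Near a simple zero of $H$, the undecided values of $x$ lie in an interval whose length stays bounded as $N\to\infty$.

\renewcommand{\refname}{\centerline{\normalfont\large REFERENCES}}
\end{document}
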